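# Implicit Denoisers: Dimension-Free Lipschitz Regularity for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian denoisers are central to diffusion models, plug-and-play reconstruction and approximate message passing, and the theory of all three often requires the denoiser to be Lipschitz. Yet in dimension $d$, the Jacobian of the optimal denoiser can have norm of order $d$. We determine how much accuracy a Lipschitz constraint costs. For every data distribution and every $L>1$, one implicit step turns the optimal denoiser for noise level $\sigma L/(L-1)$ into an $L$-Lipschitz denoiser that is at least as accurate at noise level $\sigma$. The factor $L/(L-1)$ cannot be reduced, and a converse holds for each distribution separately. For $2\le L\lesssim d$, the worst-case excess risk is $\Theta(\sigma^2\min\{d,d^{3/2}/L\})$ at a fixed noise level, and $\Theta(\sigma^2 d/L)$ on average over comparable noise levels. The same construction attains, within a factor of two, the optimal risk under adversarial perturbations of bounded mean square.

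## 1 Introduction

Many algorithms access a data distribution only through a map that removes Gaussian noise. Their guarantees commonly ask this map to be both accurate and Lipschitz. Examples include convergence of the probability flow ODE (S. Chen et al., 2023), convergence of plug-and-play methods (Ryu et al., 2019), and state evolution with non-separable denoisers (Berthier et al., 2020). This paper asks when the two requirements can be met together.

### 1.1 Denoising overview

Let $X\sim\pi$ be a random vector in $\mathbb R^d$, and let $Z\sim\mathcal N(0,I_d)$ be independent of it. Given $Y_\sigma=X+\sigma Z$, the optimal denoiser and its risk are

$$m_\sigma(y)=\mathbb E[X\mid Y_\sigma=y],\qquad \mathsf M(\sigma)=\mathbb E\|m_\sigma(Y_\sigma)-X\|^2 .$$

Under a Lipschitz constraint, the best risk and the corresponding excess risk are

$$\mathsf M_L(\sigma)=\inf_{\mathrm{Lip}(f)\le L}\mathbb E\|f(Y_\sigma)-X\|^2,\qquad \Delta_L(\sigma)=\mathsf M_L(\sigma)-\mathsf M(\sigma).$$

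By orthogonality, $\Delta_L(\sigma)$ is the squared $L^2$ distance from $m_\sigma$ to the $L$-Lipschitz maps. The score of $Y_\sigma$ equals $(m_\sigma(y)-y)/\sigma^2$, so $\Delta_L(\sigma)/\sigma^4$ is the smallest score-matching error compatible with the constraint.

### 1.2 Imposing a Lipschitz constraint

Existing distribution-free theory concentrates on the regularity of $m_\sigma$ itself. If $\|X\|\le R$, then $m_\sigma$ is $R^2/\sigma^2$-Lipschitz, and for image-like data $R^2$ is of order $d$. Without boundedness, the Jacobian has norm $\widetilde O(d)$ with high probability (H. Chen et al., 2023).

Recent work shows that the dimension cannot be removed from such statements. The preprint DFR (2026, Proposition 5.1) identifies the sharp dimension dependence of the posterior covariance. The preprint SAQ (2026, Proposition A.1) shows that a high-probability Jacobian threshold can be linear in $d$.

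These results leave open whether a different denoiser, nearly as accurate as $m_\sigma$, can be far more regular. Gaussian smoothing helps, but its Lipschitz guarantee still grows with $R$.

### 1.3 Our contributions

We show that a Lipschitz constraint costs at most a small increase in the noise level:

$$\mathsf M_L(\sigma)\le \mathsf M\Big(\frac{L}{L-1}\,\sigma\Big).$$

This inequality involves neither the dimension nor the geometry of the data. Table 1 compares it with earlier guarantees. We also establish the following.

- **Optimality.** The factor $L/(L-1)$ is the smallest possible. In high dimension, bounded Lipschitz constants suffice to approach the Bayes risk exactly where the limiting risk curve is right-continuous.
- **Sharp rates.** We determine the worst case of $\Delta_L$ up to universal constants, both at one noise level and along a noise schedule.
- **Robustness.** We characterize the optimal adversarial risk of every distribution within a factor of two.

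| Denoiser | Distribution | Lipschitz constant | Reference |
|---|---|---|---|
| Posterior mean | Support radius $R$ | $R^2/\sigma^2$ | Equation (1) |
| Posterior mean | Arbitrary | $\widetilde O(d)$, locally and with high probability | H. Chen et al. (2023) |
| Gaussian smoothing | Support radius $R$ | $R/(\sigma\sqrt{\kappa^2-1})$ | As in Salman et al. (2019) |
| **Implicit denoiser** | **Finite second moment** | $\kappa/(\kappa-1)$ | **This work** |

*Table 1: Lipschitz constants sufficient for risk at most $\mathsf M(\kappa\sigma)$ at noise level $\sigma$, where $\kappa>1$. The constant in the last row is optimal.*

### 1.4 Other related works

**Regularization of monotone maps.** Our construction is a rescaled Yosida approximation (Brézis, 1973). Yukawa (2025) uses this kind of transformation to make discontinuous shrinkage rules continuous; it takes hard thresholding to firm thresholding. Applied to a posterior mean, it has the variational form of Q-aggregation with an entropy penalty (Dai et al., 2014). We do not claim the transformation as new. Our contribution is the comparison of risks across noise levels, its converse, and their consequences.

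**Robust denoising.** Krainovic et al. (2023) ask whether training with additional noise yields worst-case robustness, and prove that it does for linear denoising. Nguyen et al. (2023) solve a Wasserstein-robust estimation problem around Gaussian models. Theorem 3 below treats arbitrary distributions and nonlinear denoisers.

**Phase transitions.** The risk curve of a random code has a jump in high dimension (Merhav et al., 2010), and DFR (2026) and SAQ (2026) use related examples to make the exact Jacobian large. Our lower bound adapts this type of example to rule out every Lipschitz approximation.

### 1.5 Notation

Norms are Euclidean and logarithms are natural. We write $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants. Whenever $L>1$ is given, we set

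$$\gamma=\frac1L,\qquad \kappa=\frac{L}{L-1}=\frac1{1-\gamma}.$$

## 2 Algorithm: an implicit denoising step

### 2.1 Background: denoisers as monotone maps

A map $g:\mathbb R^d\to\mathbb R^d$ is *monotone* if $\langle g(u)-g(u'),u-u'\rangle\ge0$ for all $u,u'$. Differentiating under the integral sign gives

$$\nabla m_\sigma(y)=\sigma^{-2}\,\mathrm{Cov}(X\mid Y_\sigma=y)\succeq0. \tag{1}$$

Every optimal denoiser is therefore smooth and monotone.

We use Minty's theorem in the following form: if $g$ is continuous and monotone on $\mathbb R^d$, then $u\mapsto u+\lambda g(u)$ is a bijection of $\mathbb R^d$ for every $\lambda>0$ (Minty, 1962).

### 2.2 The implicit denoiser

**Prelude: Gaussian smoothing.** Suppose that we have the denoiser $m_{\kappa\sigma}$ and an observation at the lower noise level $\sigma$. One way to use the slack is to add noise of standard deviation $s=\sigma\sqrt{\kappa^2-1}$ and average:

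$$f(y)=\mathbb E\,m_{\kappa\sigma}(y+sZ).$$

Jensen's inequality bounds the risk by $\mathsf M(\kappa\sigma)$. If $\|X\|\le R$, Gaussian integration by parts gives $\mathrm{Lip}(f)\le R/s$. The weakness is that the added noise smooths each direction only over a distance $s$, whereas the denoiser can jump by an amount of order $R$.

**Our algorithm: a shift determined by the output.** We use the same slack for a deterministic shift. Given a continuous monotone map $g$, define $g_L(y)$ as the solution $a$ of

$$a=g\Big(\frac{Ly-a}{L-1}\Big). \tag{2}$$

Thus $g$ is evaluated at a point displaced from $y$, away from the final estimate. Lemma 1 shows that the solution exists and is unique. It can be approximated without retraining or differentiating $g$.

> **Algorithm 1: implicit denoising**
>
> **Inputs:** a denoiser $g$ for noise level $\kappa\sigma$, an observation $y$, and an iteration count $K$.
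>
> Set $a_0=y$. For $j=0,\dots,K-1$, compute
> $$a_{j+1}=\frac{j}{j+1}\,a_j+\frac1{j+1}\,g\Big(\frac{Ly-a_j}{L-1}\Big).$$
>
> **Output:** $a_K$.

**Rationale behind the construction.** The Yosida approximation $A_\gamma$ of a monotone map $A$ solves $A_\gamma(n)=A(n-\gamma A_\gamma(n))$. Classically, it is $1/\gamma$-Lipschitz and satisfies $\|A_\gamma(n)\|\le\|A(n)\|$ (Brézis, 1973).

Fix a signal $x$, and consider the error map $A(n)=g(x+\kappa n)-x$. Substitution in (2) shows that

$$g_L(x+n)-x=A_\gamma(n).$$

The rescaling in (2) makes this identity hold for every $x$ at once. Hence a single map $g_L$ reduces the error around every possible signal.

## 3 Theoretical guarantees

**Assumption 1 (data distribution).** $\mathbb E\|X\|^2<\infty$.

**Assumption 2 (base denoiser).** The map $g$ is continuous and monotone, and
$$\mathbb E\|g(Y_{\kappa\sigma})-m_{\kappa\sigma}(Y_{\kappa\sigma})\|^2\le\varepsilon^2 .$$

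**Remark 1.** By (1), the choice $g=m_{\kappa\sigma}$ always satisfies Assumption 2 with $\varepsilon=0$. The assumption also covers learned denoisers that are gradients of convex networks (Fang et al., 2024). Accuracy is required only under the training distribution, although (2) evaluates $g$ at shifted points.

Assumption 1 is in force from now on.

**Theorem 1.** *For every $\sigma>0$ and $L>1$,*

$$\sup_{0<\tau<1/L}(1-L\tau)^2\,\mathsf M\Big(\frac{\sigma}{1-\tau}\Big)\;\le\;\mathsf M_L(\sigma)\;\le\;\mathsf M\Big(\frac{\sigma}{1-1/L}\Big). \tag{3}$$

*More precisely, under Assumption 2 the map $g_L$ is $L$-Lipschitz. For any random vector $W$, with arbitrary dependence on $(X,Z)$,*

$$\mathbb E\|g_L(Y_\sigma+W)-X\|^2\le\mathsf M(\kappa\sigma)+\varepsilon^2+L^2\,\mathbb E\|W\|^2. \tag{4}$$

The next three corollaries are proved in Appendix C.

**Corollary 1 (the inflation factor is optimal).** *Fix $L>1$ and $1\le\kappa_0<L/(L-1)$. If $X$ is uniform on $\{-1,1\}$, then $\mathsf M_L(\sigma)/\mathsf M(\kappa_0\sigma)\to\infty$ as $\sigma\to0$.*

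**Corollary 2 (high-dimensional limit).** *Consider distributions on $\mathbb R^d$, with $d\to\infty$, such that $\mathsf M(\sigma)/d\to\mu(\sigma)$ for every $\sigma$. Then, for every $L>1$,*

$$\mu(\sigma+)\le\liminf_{d\to\infty}\frac{\mathsf M_L(\sigma)}d\le\limsup_{d\to\infty}\frac{\mathsf M_L(\sigma)}d\le\mu(\kappa\sigma).$$

*Consequently, dimension-independent Lipschitz constants suffice to approach $\mu(\sigma)$ if and only if $\mu$ is right-continuous at $\sigma$. This holds at all but countably many noise levels.*

The result also has a form that involves no prior. Write $\mathsf R_\sigma(f,x)=\mathbb E\|f(x+\sigma Z)-x\|^2$.

**Corollary 3 (arbitrary estimators).** *For every measurable estimator $h$, every $\sigma>0$ and every $L>1$, there is an $L$-Lipschitz estimator $f$ such that*

$$\mathsf R_\sigma(f,x)\le\mathsf R_{\kappa\sigma}(h,x)\qquad\text{for all }x\in\mathbb R^d .$$

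*In particular, over any parameter set that is star-shaped about the origin, restricting to $L$-Lipschitz estimators increases the minimax risk by a factor of at most $\kappa^2$.*

We next determine how the excess risk depends on the dimension.

**Theorem 2.** *For every distribution, every $L\ge2$ and $\sigma>0$, and all $0<v_0<v_1\le\infty$,*

$$\Delta_L(\sigma)\le\sigma^2\min\Big\{d,\ \frac{60\,d^{3/2}}{L}\Big\}, \tag{5}$$

$$\int_{v_0}^{v_1}\frac{\Delta_L(\sqrt v)}{v^2}\,\mathrm dv\le\frac6L\min\Big\{2I(X;Y_{\sqrt{v_0}}),\ d\Big(1+\log\frac{v_1}{v_0}\Big)\Big\}. \tag{6}$$

*Conversely, suppose that $d\ge C$ and $2\le L\le d/400$.*

1. *For every $\sigma$, some distribution satisfies $\Delta_L(\sigma)\ge c\,\sigma^2\min\{d,d^{3/2}/L\}$.*
2. *For every $v_0$, some distribution satisfies $I(X;Y_{\sqrt{v_0}})\le d$ and $\int_{v_0}^{2v_0}\Delta_L(\sqrt v)v^{-2}\,\mathrm dv\ge cd/L$.*

**Remark 2.** Fix a small $\epsilon>0$ and let $d$ be large. To guarantee excess risk $\epsilon\sigma^2d$ at a prescribed noise level, a Lipschitz constant of order $\sqrt d/\epsilon$ is necessary and sufficient. On average over noise variances in $[\sigma^2,2\sigma^2]$, the answer is of order $1/\epsilon$.

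The integral in (6) is the score-matching loss that governs the likelihood of a diffusion model (Song et al., 2021). A Lipschitz constraint therefore raises this loss by at most an $O(1/L)$ fraction of the mutual information.

Finally, define the optimal adversarial risk

$$\mathsf A_\rho(\sigma)=\inf_f\ \sup_{\mathbb E\|W\|^2\le\rho^2}\ \mathbb E\|f(Y_\sigma+W)-X\|^2 .$$

Here $f$ ranges over all measurable estimators, and $W$ over measurable functions of $(X,Z)$.

**Theorem 3.**

1. *Suppose that $0<\rho^2<\mathrm{Var}(X)$. There is a unique $\tau\in(0,1)$ with $\tau^2\,\mathsf M(\sigma/(1-\tau))=\rho^2$. With $\sigma_*=\sigma/(1-\tau)$,*
$$\mathsf M(\sigma_*)\le\mathsf A_\rho(\sigma)\le2\,\mathsf M(\sigma_*).$$
*The upper bound is achieved by $g_L$ with $g=m_{\sigma_*}$ and $L=1/\tau$.*

2. *If $0<\delta\le c$ and $d\ge C\delta^{-2}$, then*
$$\sup_\pi\int_1^2\big(\mathsf A_{\delta\sqrt d}(\sigma)-\mathsf M(\sigma)\big)\,\mathrm d\sigma\asymp\delta^{2/3}d .$$

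**Remark 3.** By the first part, the optimal denoiser for a higher noise level, followed by the implicit step, is nearly worst-case optimal for every distribution. The second part identifies an effect that Gaussian models miss. For Gaussian data, $m_\sigma$ is $1$-Lipschitz, so the same perturbation costs only $O(\delta d)$.

## 4 Analysis

This section proves the three theorems, using two auxiliary lemmas established in Appendices A and B.

**Step 1: regularity and computation of the implicit step.**

**Lemma 1.** *Let $g$ be continuous and monotone. Then (2) has a unique solution, and $g_L$ is $L$-Lipschitz. If the range of $g$ has diameter at most $D$, then Algorithm 1 satisfies $\|a_K-g_L(y)\|^2\le D^2/K$ for every $y$.*

*Proof.* A vector $a$ solves (2) exactly when $a=g(u)$ for some $u$ satisfying

$$(1-\gamma)u+\gamma g(u)=y.$$

By Minty's theorem, there is exactly one such $u$. For two inputs $y,y'$ with corresponding pairs $(u,a)$ and $(u',a')$, monotonicity gives

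$$\langle a-a',y-y'\rangle=(1-\gamma)\langle a-a',u-u'\rangle+\gamma\|a-a'\|^2\ge\gamma\|a-a'\|^2 .$$

Cauchy–Schwarz then yields $\|a-a'\|\le L\|y-y'\|$.

Now fix $y$. Let $T(a)$ denote the right side of (2), and put $a_*=g_L(y)=T(a_*)$. The iteration reads

$$(j+1)(a_{j+1}-a_*)=j(a_j-a_*)+\big(T(a_j)-T(a_*)\big).$$

Since $-T$ is monotone, the two terms on the right have nonpositive inner product. Hence

$$(j+1)^2\|a_{j+1}-a_*\|^2\le j^2\|a_j-a_*\|^2+D^2 .$$

Summing over $j<K$ finishes the proof. ∎

**Step 2: comparing errors at two noise levels.** The main estimate is deterministic.

**Lemma 2.** *If $g$ is continuous and monotone, then for all $x,n,w\in\mathbb R^d$,*

$$\|g_L(x+n+w)-x\|^2\le\|g(x+\kappa n)-x\|^2+L^2\|w\|^2 .$$

*Proof.* Put

$$e=g_L(x+n+w)-x,\qquad p=g(x+\kappa n)-x,\qquad q=Lw.$$

By (2), we have $x+e=g(u)$, where

$$u=\frac{L(x+n+w)-(x+e)}{L-1}=x+\kappa n+\frac{q-e}{L-1}.$$

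Monotonicity at the points $u$ and $x+\kappa n$ gives $\langle e-p,q-e\rangle\ge0$. Therefore

$$\|e\|^2\le\langle e,p+q\rangle-\langle p,q\rangle\le\tfrac12\|e\|^2+\tfrac12\|p+q\|^2-\langle p,q\rangle .$$

Rearranging yields $\|e\|^2\le\|p\|^2+\|q\|^2$. ∎

Apply Lemma 2 with $(x,n,w)=(X,\sigma Z,W)$ and take expectations. By orthogonality,

$$\mathbb E\|g(Y_{\kappa\sigma})-X\|^2\le\mathsf M(\kappa\sigma)+\varepsilon^2,$$

which proves (4). Choosing $g=m_{\kappa\sigma}$ and $W=0$ proves the upper bound in (3).

**Step 3: a converse for each distribution.** Fix $0<\tau<1/L$. Let $\sigma'=\sigma/(1-\tau)$ and $U=X+\sigma'Z$. Given $U$, draw $X'$ from the conditional law of $X$, independently of $X$. Define

$$Y=\tau X+(1-\tau)U,\qquad Y'=\tau X'+(1-\tau)U .$$

Both $(X,Y)$ and $(X',Y')$ have the law of $(X,Y_\sigma)$, and $Y-Y'=\tau(X-X')$.

For an $L$-Lipschitz map $f$, the errors $E=X-f(Y)$ and $E'=X'-f(Y')$ thus satisfy

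$$\|E-E'\|\ge(1-L\tau)\|X-X'\| .$$

The errors are conditionally independent and identically distributed given $U$, so $\mathbb E\langle E,E'\rangle\ge0$. Also, $\mathbb E\|X-X'\|^2=2\mathsf M(\sigma')$. It follows that

$$2\,\mathbb E\|E\|^2\ge\mathbb E\|E-E'\|^2\ge2(1-L\tau)^2\,\mathsf M(\sigma').$$

This completes the proof of Theorem 1.

**Step 4: bounding the excess risk.** Suppose that $L\ge2$, so that $\kappa^2-1\le6/L$. Theorem 1 gives

$$\Delta_L(\sigma)\le\mathsf M(\kappa\sigma)-\mathsf M(\sigma). \tag{7}$$

The identity map shows that $\Delta_L(\sigma)\le\sigma^2d$, which proves (5) when $L\le12\sqrt d$. For larger $L$, we have $\kappa^2-1\le1/(2\sqrt d)$, and (5) follows from (7) and Lemma 4 in Appendix A.

For (6), we use the I–MMSE identity (Guo et al., 2005):

$$2I(X;Y_{\sqrt{v_0}})=\int_{v_0}^\infty\frac{\mathsf M(\sqrt v)}{v^2}\,\mathrm dv .$$

The right side of (7) is nonnegative, so we may extend its integral to infinity. After a change of variables, the left side of (6) is at most

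$$\kappa^2\int_{\kappa^2v_0}^\infty\frac{\mathsf M(\sqrt v)}{v^2}\,\mathrm dv-\int_{v_0}^\infty\frac{\mathsf M(\sqrt v)}{v^2}\,\mathrm dv\le2(\kappa^2-1)\,I(X;Y_{\sqrt{v_0}}).$$

For the other bound, take $v_1<\infty$ and put $r(v)=\mathsf M(\sqrt v)/v\in[0,d]$. The same integral is at most

$$\int_{v_0}^{v_1}\big(\kappa^2r(\kappa^2v)-r(v)\big)\frac{\mathrm dv}v\le(\kappa^2-1)\,d\log\frac{v_1}{v_0}+d\log\kappa^2 .$$

Since $\log\kappa^2\le\kappa^2-1$, this proves (6).

**Step 5: matching lower bounds.** The next lemma is proved in Appendix B.

**Lemma 3.** *There is a universal $k_0\ge1600$ with the following property. Let $k\ge k_0$ and $1\le L\le k/400$, and let $\nu$ be a probability measure on $[1,1+k^{-1/2}]$. Then some distribution on $\mathbb R^k$ with finite second moment satisfies $I(X;Y_1)\le k$ and*

$$\int\Delta_L(\sqrt v)\,\nu(\mathrm dv)\ge c\min\{k,k^{3/2}/L\}.$$

By scaling, it suffices to prove the lower bounds of Theorem 2 for $\sigma=1$ and $v_0=1$. The first follows by taking $k=d$ and letting $\nu$ be the point mass at $1$.

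For the second, take $k=\min\{d,\lceil k_0L^2\rceil\}$ and let $\nu$ be uniform. Then $k\ge\max\{k_0,400L\}$ and $\sqrt k\lesssim L$. Lemma 3 supplies a distribution with

$$\int_1^2\Delta_L(\sqrt v)\,v^{-2}\,\mathrm dv\gtrsim k^{-1/2}\cdot\frac{k^{3/2}}L=\frac kL .$$

Form the product of $\lfloor d/k\rfloor$ copies, and set the remaining coordinates to zero. Its mutual information is at most $d$, and its optimal denoiser acts separately on each block.

Once the other input blocks are fixed, each output block of an $L$-Lipschitz map is $L$-Lipschitz in its own input block. The excess risk of the product is therefore at least the sum of the excess risks of its blocks. This gives the bound $cd/L$ and completes the proof of Theorem 2.

**Step 6: adversarial perturbations.** Fix $\tau\in(0,1)$, and define $\sigma'$ and $U$ as in Step 3. Consider the perturbation

$$W=\tau\big(m_{\sigma'}(U)-X\big),\qquad\text{for which}\qquad\mathbb E\|W\|^2=\tau^2\,\mathsf M(\sigma'). \tag{8}$$

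The perturbed observation is

$$Y_\sigma+W=(1-\tau)U+\tau m_{\sigma'}(U).$$

It is a function of $U$, so every estimator has risk at least $\mathsf M(\sigma')$.

By Lemma 4, the function $\tau\mapsto\tau^2\mathsf M(\sigma/(1-\tau))$ is continuous, is strictly increasing wherever it is positive, and runs from $0$ to $\mathrm{Var}(X)$. It therefore equals $\rho^2$ at exactly one $\tau$. For this value, (8) gives $\mathsf A_\rho(\sigma)\ge\mathsf M(\sigma_*)$. Meanwhile, (4) with $L=1/\tau$ gives

$$\mathsf A_\rho(\sigma)\le\mathsf M(\sigma_*)+\rho^2/\tau^2=2\,\mathsf M(\sigma_*).$$

This proves the first part of Theorem 3.

For the upper bound in the second part, take $L=\delta^{-2/3}\ge2$ in (4). The perturbation term is at most $L^2\delta^2d=\delta^{2/3}d$. Since $\mathsf M(\sigma)\le\sigma^2d$,

$$\int_1^2\big(\mathsf M(\kappa\sigma)-\mathsf M(\sigma)\big)\,\mathrm d\sigma\le\int_2^{2\kappa}\mathsf M(\sigma)\,\mathrm d\sigma\le\frac{64d}{L}.$$

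For the lower bound, set

$$J=\lceil(20/\delta^2)^{1/3}\rceil,\qquad k=\lfloor d/J\rfloor,\qquad \lambda=\frac J{J-1}.$$

The assumptions on $\delta$ and $d$ ensure that $J\ge400$ and $k\ge\max\{J^2,k_0\}$. Lemma 3 and (7), applied with $L=J$, give a random vector $X_0\in\mathbb R^k$ whose risk curve $\mathsf M^{(0)}$ satisfies

$$\mathsf M^{(0)}(\lambda)-\mathsf M^{(0)}(1)\ge ck.$$

Let $X$ have $J$ independent blocks, with block $j$ distributed as $\lambda^jX_0$ for $j=1,\dots,J$. Set the remaining coordinates to zero, and write $\mathsf M^{(j)}$ for the risk curve of block $j$.

Given $\sigma\in[1,2]$, choose $j$ with $\lambda^{j-1}\le\sigma<\lambda^j$. This is possible because $\lambda^J>2$. Apply (8) to block $j$ alone, with $\sigma'=\lambda^{j+1}$. Then $\tau\le2/J$ and $\sigma'^2\le5$, so

$$\mathbb E\|W\|^2\le\frac{20k}{J^2}\le\delta^2d .$$

The perturbed observation is a function of the noisier version of block $j$ and the unchanged observations of the other blocks. By independence, every estimator has risk at least

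$$\mathsf M(\sigma)+\mathsf M^{(j)}(\lambda^{j+1})-\mathsf M^{(j)}(\sigma)\ge\mathsf M(\sigma)+\lambda^{2j}\big(\mathsf M^{(0)}(\lambda)-\mathsf M^{(0)}(1)\big)\ge\mathsf M(\sigma)+ck .$$

Since $k\gtrsim\delta^{2/3}d$, the proof of Theorem 3 is complete.

## 5 Discussion

The regularity of the exact score can be much worse than the regularity needed for accurate denoising. The latter is controlled by the risk curve: a large Lipschitz constant is needed only where a small increase in noise causes a large increase in risk.

Several questions remain. Algorithm 1 approximates $g_L$ uniformly when $g$ has bounded range, but we have not shown that its finite iterates are themselves $L$-Lipschitz. Our guarantee for learned denoisers requires monotonicity, which generic networks need not satisfy. We do not know whether the factor two in Theorem 3 is optimal. The upper bounds of that theorem also cover perturbations with $\|W\|\le\rho$ almost surely, whereas its lower bounds use a mean-square budget. Finally, extensions to non-Gaussian noise and to inverse problems with a nontrivial null space would need a substitute for (1).

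## Appendix A: Properties of the risk curve

**Lemma 4.** *The functions $\mathsf M$ and $\mathsf M_L$ are nondecreasing. Moreover, $\mathsf M$ is continuous, satisfies $\mathsf M(\sigma)\le\sigma^2d$, and tends to $\mathrm{Var}(X)$ as $\sigma\to\infty$. For $0\le s\le1/(2\sqrt d)$,*

$$\mathsf M(\sigma\sqrt{1+s})-\mathsf M(\sigma)\le10\,s\,\sigma^2d^{3/2}. \tag{9}$$

Inequality (9) is a finite-difference counterpart of the posterior covariance estimate in DFR (2026). We include a direct proof.

*Proof.* Given an estimator for a higher noise level, add independent noise to its input and average. This does not increase its Lipschitz constant or, by Jensen's inequality, its risk. Hence $\mathsf M$ and $\mathsf M_L$ are nondecreasing. The identity estimator gives $\mathsf M(\sigma)\le\sigma^2d$.

The $\chi^2$ divergence of the law of $(X,Y_{\sigma\sqrt{1+s}})$ from that of $(X,Y_\sigma)$ equals

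$$(1-s^2)^{-d/2}-1\le2ds^2.$$

Since $m_\sigma(Y_\sigma)-X=\sigma(Z-\mathbb E[Z\mid Y_\sigma])$,

$$\mathbb E\|m_\sigma(Y_\sigma)-X\|^4\le16\sigma^4\,\mathbb E\|Z\|^4\le48\sigma^4d^2 .$$

By Cauchy–Schwarz, using $m_\sigma$ at the higher noise level increases its risk by at most $\sqrt{96}\,s\sigma^2d^{3/2}$. This proves (9). Together with monotonicity, it also proves continuity.

Finally, at the observation $x+\sigma z$, the posterior has density with respect to $\pi$ proportional to

$$x'\longmapsto\exp\Big(\frac{\langle x'-x,z\rangle}{\sigma}-\frac{\|x'-x\|^2}{2\sigma^2}\Big).$$

This function is bounded by $e^{\|z\|^2/2}$ and tends to $1$ as $\sigma\to\infty$. Dominated convergence gives $m_\sigma(x+\sigma z)\to\mathbb EX$, so Fatou's lemma yields $\liminf_{\sigma\to\infty}\mathsf M(\sigma)\ge\mathrm{Var}(X)$. The constant estimator $\mathbb EX$ gives the reverse inequality. ∎

## Appendix B: Proof of Lemma 3

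We mix a Gaussian with random atoms, choosing their number so that they are barely decodable. The optimal denoiser then changes by order $\sqrt k$ across a thin layer.

**The distribution.** Let $N=\lceil2^{k/2}\rceil$ and $\beta=1/100$. Draw $\xi_1,\dots,\xi_N$ independently from $\mathcal N(0,I_k)$, and set

$$\pi=\frac1{1+\beta}\Big(\mathcal N(0,I_k)+\frac\beta N\sum_{j=1}^N\delta_{\xi_j}\Big).$$

Every realization has finite second moment. Conditioning on the mixture component shows that, for large $k$,

$$I(X;Y_1)\le\log(N+1)+\tfrac k2\log2\le k.$$

Fix $v\in[1,1+k^{-1/2}]$. Write $m=m_{\sqrt v}$, and let $\varphi_v$ be the density of $\mathcal N(0,vI_k)$. Define

$$\bar y=\frac y{1+v},\qquad o_j(y)=\frac\beta N\,\frac{\varphi_v(y-\xi_j)}{\varphi_{1+v}(y)} .$$

Bayes' formula gives

$$m(y)-\bar y=\frac{\sum_jo_j(y)(\xi_j-\bar y)}{1+\sum_jo_j(y)}. \tag{10}$$

**Locating the layer.** Suppose that $X=\xi_1$, and put $e=\xi_1/\|\xi_1\|$. Decompose the noise as $ze+V$, where $z\sim\mathcal N(0,v)$ is independent of $(\xi_1,V)$ and $V$ is orthogonal to $e$. Set

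$$y_z=\xi_1+ze+V,\qquad \ell(z)=\log o_1(y_z).$$

Direct calculation gives

$$\ell(0)=\log\frac\beta N+\frac k2\log\Big(1+\frac1v\Big)+\frac{\|\xi_1\|^2-\|V\|^2/v}{2(1+v)},\qquad \ell'(z)=\frac{\|\xi_1\|+z}{1+v}-\frac zv .$$

The deterministic part of $\ell(0)$ has absolute value at most $\sqrt k/4+C$. The variables $\|\xi_1\|^2$ and $\|V\|^2/v$ are independent chi-squared variables with $k$ and $k-1$ degrees of freedom. Their difference, divided by $\sqrt k$, converges to $\mathcal N(0,4)$ in Kolmogorov distance.

Consequently, for large $k$, the event

$$\mathcal G=\big\{|\ell(0)|\le\sqrt k/4,\quad 0.9\sqrt k\le\|\xi_1\|\le1.1\sqrt k\big\}$$

has probability at least a universal $c_1>0$, uniformly in $v$.

On $\mathcal G$, for large $k$ and all $|z|\le2$,

$$\ell'(z)\ge\frac{\sqrt k}4,\qquad 0.4\sqrt k\le\langle e,\xi_1-\bar y_z\rangle=\frac{v\|\xi_1\|-z}{1+v}\le\sqrt k . \tag{11}$$

Thus $\ell$ has a unique zero $z_*$ in $[-1,1]$, which depends only on $(\xi_1,V)$.

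Let $\eta=\min\{1,\sqrt k/(10L)\}$. Since $k\ge1600$ and $L\le k/400$, every $u\in[\eta/2,\eta]$ satisfies $u\sqrt k\ge20$. Hence

$$\ell(z_*+u)\ge5,\qquad\ell(z_*-u)\le-5. \tag{12}$$

**Controlling the other atoms.** Fix $(\xi_1,V)\in\mathcal G$, and let $\mathbb E'$ denote expectation over $\xi_2,\dots,\xi_N$. For fixed $y$, the function

$$x\longmapsto\frac{\varphi_1(x)\varphi_v(y-x)}{\varphi_{1+v}(y)}$$

is the density of $\mathcal N(\bar y,\frac v{1+v}I_k)$. It follows that the sums

$$S=\sum_{j\ge2}o_j(y),\qquad S'=\sum_{j\ge2}o_j(y)\,|\langle e,\xi_j-\bar y\rangle|$$

satisfy $\mathbb E'S\le\beta$ and $\mathbb E'S'\le\beta$. For $y=y_z$ with $|z|\le2$, equations (10) and (11) imply

$$\mathbb E'\Big|\langle e,m(y)-\bar y\rangle-\frac{o_1(y)}{1+o_1(y)}\langle e,\xi_1-\bar y\rangle\Big|\le\mathbb E'\big[S'+\sqrt k\,S\big]\le0.02\sqrt k . \tag{13}$$

For $u\in[\eta/2,\eta]$, define

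$$D_u=\langle e,\,m(y_{z_*+u})-m(y_{z_*-u})\rangle.$$

The quantity $\langle e,\bar y_z\rangle$ increases with $z$. Combining (11)–(13) therefore gives

$$\mathbb E'D_u\ge\big(0.99\cdot0.4-e^{-5}-0.04\big)\sqrt k\ge0.3\sqrt k . \tag{14}$$

**The error of a Lipschitz map.** Between $y_{z_*-u}$ and $y_{z_*+u}$, an $L$-Lipschitz map $f$ changes by at most $2Lu\le0.2\sqrt k$. The values of $\|f-m\|^2$ at these two points thus sum to at least $\frac12(D_u-0.2\sqrt k)_+^2$.

The density of $z$ is at least $1/30$ on $[-2,2]$. For every realization of the atoms and every $L$-Lipschitz $f$, we obtain

$$\mathbb E_Z\big\|(f-m)(\xi_1+\sqrt vZ)\big\|^2\ge B_1(v):=\frac1{60}\,\mathbb E_V\Big[\mathbf 1_{\mathcal G}\int_{\eta/2}^\eta(D_u-0.2\sqrt k)_+^2\,\mathrm du\Big].$$

The quantity $B_1(v)$ does not depend on $f$. By (14) and Jensen's inequality, its expectation over the atoms is at least $c_1\eta k/12000$.

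Define $B_j(v)$ in the same way for every atom. These variables are identically distributed, and every realization satisfies

$$\Delta_L(\sqrt v)\ge\frac\beta{1+\beta}\cdot\frac1N\sum_{j=1}^NB_j(v).$$

Integrate over $\nu$ and average the right side over the atoms. Some realization then has

$$\int\Delta_L(\sqrt v)\,\nu(\mathrm dv)\gtrsim\eta k\gtrsim\min\{k,k^{3/2}/L\}.\qquad∎$$

## Appendix C: Proofs of the corollaries

### C.1 Proof of Corollary 1

Let $\overline\Phi$ be the standard Gaussian tail function. The estimator $\mathrm{sign}(y)$ gives $\mathsf M(\sigma)\le4\overline\Phi(1/\sigma)$. Since $m_\sigma(y)$ has the sign of $y$, we also have $\mathsf M(\sigma)\ge\overline\Phi(1/\sigma)$.

Choose $\tau\in(0,1/L)$ such that $1-\tau<1/\kappa_0$. By (3),

$$\frac{\mathsf M_L(\sigma)}{\mathsf M(\kappa_0\sigma)}\ge\frac{(1-L\tau)^2\,\overline\Phi((1-\tau)/\sigma)}{4\,\overline\Phi(1/(\kappa_0\sigma))}\longrightarrow\infty\qquad\text{as }\sigma\to0.\qquad∎$$

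### C.2 Proof of Corollary 2

Divide (3) by $d$ and let $d\to\infty$ with $L$ and $\tau$ fixed. Then let $\tau\downarrow0$ in the lower bound. This proves the displayed inequalities. As $L\to\infty$, the upper bound tends to $\mu(\sigma+)$. Finally, $\mu$ is nondecreasing, so it has at most countably many discontinuities. ∎

### C.3 Proof of Corollary 3

Put $r(x)=\mathsf R_{\kappa\sigma}(h,x)$. Only points with $r(x)<\infty$ impose a constraint. For each such point, let

$$\mathcal F_x=\{f:\ \mathrm{Lip}(f)\le L,\ \mathsf R_\sigma(f,x)\le r(x)\}.$$

Every $f\in\mathcal F_x$ satisfies $\|f(x)-x\|\le\sqrt{r(x)}+L\sigma\sqrt d$. By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathcal F_x$ is compact under locally uniform convergence. It therefore suffices to show that $\bigcap_{x\in F}\mathcal F_x$ is nonempty for every finite set $F$ of such points.

Let $\mathcal S\subset\mathbb R^F$ consist of the vectors that dominate $(\mathsf R_\sigma(f,x))_{x\in F}$ coordinatewise for some $L$-Lipschitz $f$. This set is nonempty, convex and upward closed. It is closed by the same compactness argument.

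If $(r(x))_{x\in F}\notin\mathcal S$, strict separation gives a probability vector $\pi$ on $F$ such that

$$\sum_x\pi_xr(x)<\inf_{t\in\mathcal S}\sum_x\pi_xt_x=\mathsf M_L(\sigma).$$

For this prior, Theorem 1 gives $\mathsf M_L(\sigma)\le\mathsf M(\kappa\sigma)\le\sum_x\pi_xr(x)$, a contradiction. This proves the first claim.

For the minimax statement, apply the first claim to the estimator $y\mapsto\kappa h(y/\kappa)$. We obtain an $L$-Lipschitz $f$ with

$$\mathsf R_\sigma(f,x)\le\kappa^2\,\mathsf R_\sigma(h,x/\kappa)\qquad\text{for all }x.$$

A set that is star-shaped about the origin contains $x/\kappa$ whenever it contains $x$. Taking the supremum over that set and the infimum over $h$ finishes the proof. ∎
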